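# Certified computation of the pseudospectral abscissa for nonlinear eigenvalue problems with a doubly logarithmic number of partial singular value decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that encloses the pseudospectral abscissa of an analytic matrix-valued function in intervals whose lengths decrease R-quadratically from the first iteration on. It needs a rectangle that contains the right-hand part of the pseudospectrum and on which the perturbation weight does not vanish, together with a bound on first derivatives. It needs no eigenvalue, no bound on the second derivative of a singular value, and no simplicity or nondegeneracy condition. In exact arithmetic, accuracy $\delta$ is certified after $O(\log\log(1/\delta))$ partial singular value decompositions, each returning the singular triplets below twice the pseudospectral level. The implied constant can be very large. It depends on the number of such triplets, but not otherwise on the matrix size. A second algorithm uses the smallest singular value alone and needs $O(\delta^{-1/2})$ evaluations. Both orders in $\delta$ are optimal in the worst case among deterministic algorithms that access the problem only through the respective computations.

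*Keywords:* pseudospectra; nonlinear eigenvalue problem; global optimization; quadratic convergence; Leja points; lower complexity bounds.

## 1. Introduction

Let $F:\Omega\to\mathbb C^{n\times n}$ be analytic on an open set $\Omega\subseteq\mathbb C$. The nonlinear eigenvalue problem $F(z)v=0$ governs the stability of vibrating structures and delay equations, among other systems. When the coefficients of $F$ are uncertain, one wants to know how far to the right a perturbation can move an eigenvalue. This quantity is the pseudospectral abscissa.

Any point of the pseudospectrum gives a lower bound on the abscissa. A proof of robust stability needs an upper bound, which is a global matter. This paper determines how the number of singular value computations needed for both bounds grows with the required accuracy.

### 1.1 *Formal definition*

Write

$$F(z)=\sum_{j=0}^m f_j(z)A_j \tag{1.1}$$

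with scalar analytic functions $f_j$. Fix $\epsilon>0$ and weights $w_j\in(0,\infty]$. The pseudospectrum $\Lambda_\epsilon(F)$ consists of the eigenvalues of all functions $\sum_j f_j(z)(A_j+E_j)$ with $\|E_j\|\le\epsilon/w_j$, where $\|\cdot\|$ is the spectral norm. Put

$$g_j:=\epsilon f_j/w_j,\qquad \omega(z):=\sum_{j=0}^m|g_j(z)|,\qquad \sigma(z):=\sigma_{\min}(F(z)),\qquad \rho:=\omega/\sigma .$$

By Michiels *et al.* (2006),

$$\Lambda_\epsilon(F)=\{z\in\Omega:\ \sigma(z)\le\omega(z)\}.$$

The pseudospectral abscissa is $\alpha:=\sup\{\Re z: z\in\Lambda_\epsilon(F)\}$.

**ASSUMPTION 1.1** We are given a rectangle $R=\{a\le\Re z\le b,\ |\Im z|\le h\}$ with longer side $D$, and a number $r\in(0,D]$, with the following properties.

1. The set $\Lambda_\epsilon(F)\cap\{\Re z\ge a\}$ is nonempty and contained in $R$. It does not meet the union $\Gamma$ of the top, bottom and right sides of $R$.
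2. The closed $r$-neighbourhood of $R$ lies in $\Omega$, we have $\omega>0$ on $R$, and

$$\|F(z)-F(c)\|+\sum_{j=0}^m|g_j(z)-g_j(c)|\le\omega(c)\frac{|z-c|}{r}\qquad(c\in R,\ |z-c|\le r). \tag{1.2}$$

Suppose that $\Omega$ contains a half-plane $\Re z\ge a$ in which the pseudospectrum is nonempty and bounded. Then the first condition holds for all large $b$ and $h$. We have $\omega>0$ as soon as one perturbed term has a constant or exponential $f_j$. Inequality (1.2) holds whenever $r(\|F'\|+\sum_j|g_j'|)\le\min_R\omega$ on the $r$-neighbourhood of $R$.

Our bounds involve three parameters:

- $\kappa:=D/r$;
- a number $\theta<1$ with $\rho\le\theta$ on $\Gamma$, which exists by compactness;
- an integer $p$ such that, for each $z\in R$, at most $p$ singular values of $F(z)$ are smaller than $2\omega(z)$.

The algorithms do not use $\theta$, and $p$ need not be known in advance (Remark 4.4). For the usual pseudospectrum of a matrix $A$ one may take $-a=b=h=\|A\|+2\epsilon$, $r=\epsilon$ and $\theta=1/2$.

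A *sample* at $z$ consists of the numbers $g_j(z)$ and the singular triplets of $F(z)$ with singular value below $2\omega(z)$. All arithmetic is exact.

### 1.2 *Literature*

Our starting point is the algorithm of Meerbergen *et al.* (2017), which alternates local searches, accelerated by subspace restrictions, with searches along vertical lines. Their Theorem 2.6 gives first-order optimality in the limit, provided that the iterates are points of smoothness and the gradients stay away from zero. Their global convergence assertion also needs a rightmost eigenvalue of $F$, and a lower bound on the second derivative of $\sigma/\omega$ along vertical lines. That bound is chosen heuristically. Quadratic convergence is observed there but not proved.

The second-derivative hypothesis is delicate. For $F(z)=\operatorname{diag}(\mathrm i,-\mathrm i)-zI$ we have $\sigma(1+\mathrm iy)=\sqrt{1+(|y|-1)^2}$. This function is convex on both sides of $y=0$ and has a concave corner there. Hence no fixed curvature makes all its tangent parabolas under-estimators.

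The criss-cross method of Burke *et al.* (2003) converges globally, and quadratically under regularity conditions. It has been extended to spectral value sets (Benner & Mitchell, 2019) and to quadratic matrix polynomials (Mehrmann & Mengi, 2024). Each step computes all imaginary eigenvalues of a problem of order $2n$. The large-scale iterations of Guglielmi & Overton (2011), Michiels & Guglielmi (2012), Kressner & Vandereycken (2014) and Ahmed & Mengi (2025) are local. The last of these papers describes reliable large-scale computation as unsettled.

Two other lines of work are close in spirit. Sirković & Kressner (2016) and Manucci *et al.* (2024) obtain two-sided bounds on a smallest eigenvalue or singular value over a parameter domain from several eigenpairs per sample. The latter paper proves uniform convergence and treats pseudospectra. Mitchell (2021) uses adaptive polynomial interpolation to test global optimality in related singular value problems. To our knowledge, no doubly logarithmic bound on the number of samples needed to certify the abscissa was known.

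### 1.3 *Motivation and outline*

We remove the need for a rightmost eigenvalue, the second-derivative bound and the smoothness conditions, and we obtain the optimal dependence on the accuracy.

**THEOREM 1.2** Let Assumption 1.1 hold and let $0<\delta\le D$.

**(i)** After $k\ge1$ iterations, Algorithm 2 has an interval that contains $\alpha$ and has length at most

$$\frac{12D}{1-\theta}\,2^{-2^k}.$$

Put $K:=\lceil320p\kappa\rceil$ and $\mathcal L:=\log_2\frac{12D}{(1-\theta)\delta}$. The length is at most $\delta$ after

$$O\Big(K^2\log^2\frac{K}{1-\theta}+K\min\{\mathcal L,\ B^2\log\mathcal L\}\Big) \tag{1.3}$$

samples, where $B\le(10\cdot2^{m+2}p)^K\big(6+\log_2\frac1{1-\theta}\big)$.

**(ii)** Algorithm 1 returns an interval of length at most $\delta$ containing $\alpha$ after

$$O\big(\kappa^2(1-\theta)^{-3/2}(D/\delta)^{1/2}\big)$$

evaluations of $\sigma$ and $\omega$.

The implied constants are absolute.

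For fixed $D,\kappa,\theta,p,m$, the count (1.3) is $O(\log\log(1/\delta))$, uniformly in $F$ and $n$. The worst-case bound on $B$ is huge, but the other branch of the minimum has only polynomial constants. Moreover, Theorem 5.4 shows that the cost of an iteration eventually depends only on the orders of contact at the rightmost points.

Section 6 proves that $\log\log(1/\delta)$ and $\delta^{-1/2}$ are the optimal worst-case orders for deterministic algorithms restricted to these two kinds of information. It also shows that the smallest singular triplet alone cannot give even a logarithmic bound, already for $n=3$.

Section 2 contains the growth estimate on which both algorithms rest. Section 3 proves part (ii). Section 4 describes Algorithm 2, and Section 5 proves part (i).

## 2. Growth of the resolvent norm

The weighted resolvent norm $\rho$ obeys a maximum principle (see Trefethen & Embree, 2005, for matrices). We use this in the following form. Let $z_0\in R$ with $F(z_0)$ invertible, and let $F(z_0)v=\sigma(z_0)u$ with unit vectors $u,v$. Choose unimodular $e_j$ with $e_jg_j(z_0)=|g_j(z_0)|$, and set

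$$\varphi(z):=\Big(\sum_je_jg_j(z)\Big)\,v^*F(z)^{-1}u .$$

This function is analytic wherever $F$ is invertible, and

$$|\varphi|\le\rho,\qquad\varphi(z_0)=\rho(z_0). \tag{2.1}$$

Put $s:=(1-\theta)/(b-a)$. The next lemma replaces the assumption of a nonvanishing gradient. We allow $\rho=\infty$ at eigenvalues.

**LEMMA 2.1 (Linear growth)**

**(i)** If $z\in R$ and $\Re z\ge\alpha$, then $\rho(z)\le1-s(\Re z-\alpha)$.

**(ii)** If $0<t\le\alpha-a$, there is $z\in R$ with $\alpha-t\le\Re z\le\alpha$ and $\rho(z)\ge1+st$.

*Proof.* Let $\lambda(z):=1-s(\Re z-\alpha)$. On $R$ we have $\lambda\ge\theta$, and the inequality is strict if $\alpha>a$. Let $R_\xi:=R\cap\{\Re z\ge\xi\}$.

Suppose that $F$ is invertible on $R_\xi$, and take $z_0\in R_\xi$. Since $\Re\varphi-\lambda$ is harmonic, (2.1) gives

$$\rho(z_0)-\lambda(z_0)\le\max_{\partial R_\xi}(\rho-\lambda). \tag{2.2}$$

By continuity, $\sigma\ge\omega>0$ on $R_\alpha$. Thus $\rho\le1=\lambda$ on the left side of $R_\alpha$, and $\rho\le\theta\le\lambda$ on its other sides. This proves (i).

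If $\rho<1+st$ throughout $R_{\alpha-t}$, then $F$ is invertible there and $\rho<\lambda$ on the boundary. Now (2.2) gives $\rho<1$ at a rightmost point of the pseudospectrum, which is false. So some $z\in R_{\alpha-t}$ has $\rho(z)\ge1+st$. It lies in $\Lambda_\epsilon(F)$, whence $\Re z\le\alpha$. □

## 3. Search with the smallest singular value alone

Although tangent parabolas fail at corners, an estimate along chords remains valid. Second-order bounds of this general kind are standard in global optimization (see, e.g., Breiman & Cutler, 1993). Here the curvature comes from Cauchy's inequality.

For $0<\eta\le1$, an *$\eta$-grid* of $S=R\cap\{a'\le\Re z\le b'\}$ is a product grid that contains the corners of $S$, with horizontal spacing at most $r\eta/12$ and vertical spacing at most $r\sqrt\eta/13$.

**LEMMA 3.1** If $z\in S$ and $\rho(z)\ge\beta$ with $1\le\beta\le2$, then every $\eta$-grid of $S$ has a point $z'$ with $\Re z'\ge\Re z$ and $\rho(z')\ge\beta-\eta$.

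*Proof.* Move $z$ to the right, by a distance $er$ with $0\le e\le\eta/12$, to a point $z_1$ on a vertical grid line. By (1.2),

$$\rho(z_1)\ge\frac{1-e}{1/\beta+e}\ge\beta(1-3e)\ge\beta-\frac\eta2=:\beta'.$$

Let $z_\pm$ be adjacent grid points on this line that enclose $z_1$. We are done if one of them has $\rho\ge\beta'$. Otherwise continuity of $\sigma/\omega$ gives $z_0\in[z_-,z_+]$ with $\rho(z_0)=\beta'\le2$.

On the disc $|z-z_0|\le r/4$, inequality (1.2) yields $\sigma\ge\omega(z_0)/4$ and $\omega\le5\omega(z_0)/4$. So the function in (2.1) satisfies $|\varphi|\le5$ there. Consequently $|\varphi''|\le640/r^2$ on $|z-z_0|\le r/8$, a disc that contains $[z_-,z_+]$. The error bound for linear interpolation of $\Re\varphi$ gives

$$\max_\pm\rho(z_\pm)\ge\beta'-\frac18\cdot\frac{640}{r^2}\cdot\frac{r^2\eta}{169}\ge\beta-\eta.\qquad\square$$

---

**Algorithm 1** Grid search

**Require:** $F,\epsilon$, the weights, $R,r$ and $\delta$.

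1. $a_0\leftarrow a$ and $b_0\leftarrow b$.
2. **for** $k=1,2,\dots$ **do**
3. &emsp;Set $\eta\leftarrow4^{-k}$. Evaluate $\rho$ on the coarsest uniform $\eta$-grid of $R\cap\{a_{k-1}\le\Re z\le b_{k-1}\}$.
4. &emsp;$a_k\leftarrow$ the largest of $a_{k-1}$ and the real parts of the grid points with $\rho\ge1$.
5. &emsp;$b_k\leftarrow$ the largest real part of a grid point with $\rho\ge1-\eta$.
6. &emsp;**if** $b_k-a_k\le\delta$ **then return** $[a_k,b_k]$.
7. **end for**

---

*Proof of Theorem 1.2(ii).* Assume that $\alpha\in[a_{k-1},b_{k-1}]$. Clearly $a_k\le\alpha$. Lemma 3.1, applied at a rightmost point, shows that $b_k$ is defined and $b_k\ge\alpha$. Lemma 2.1(i) gives $b_k\le\alpha+\eta/s$.

If $a_{k-1}\le\alpha-\eta/s$, apply Lemma 2.1(ii) with $t=\eta/s$, and then Lemma 3.1 with $\beta=1+\eta$. This gives $a_k\ge\alpha-\eta/s$, which also holds in the opposite case. Hence $b_k-a_k\le2\cdot4^{-k}/s$, and this is true for $k=0$ as well.

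The $k$th grid therefore has at most $96/(sr)+2=O(\kappa/(1-\theta))$ columns and at most $13\kappa2^k+2$ rows. The last index satisfies $4^k=O(D/((1-\theta)\delta))$. Summation over $k$ completes the proof. □

## 4. Search by interpolation

The smallest singular value is not analytic, but a separated group of small singular values is described by a small analytic matrix. We interpolate this matrix, and we do so only on the set where a rightmost point can still lie.

### 4.1 *Local models*

Let $K=\lceil320p\kappa\rceil$ and identify $R$ with $[0,K]^2$ through

$$z(x,y):=a+\frac{(b-a)x}{K}+\mathrm ih\Big(\frac{2y}K-1\Big).$$

Let $x_*$ be the coordinate that corresponds to $\alpha$. The *tiles* are the $K^2$ closed unit squares with integer corners. For a tile $Q$ with centre $(x_Q,y_Q)$, put $c:=z(x_Q,y_Q)$ and

$$\mathbb D_Q:=\{(x,y)\in\mathbb C^2:\ |x-x_Q|\le5,\ |y-y_Q|\le5\}.$$

For complex $(x,y)$, write $z=z(x,y)$ and $z^\sharp=z(\bar x,\bar y)$. On $\mathbb D_Q$ both points are within $10D/K\le r/(32p)$ of $c$. Hence

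$$\|F(\zeta)-F(c)\|+\sum_j|g_j(\zeta)-g_j(c)|\le\frac{\omega(c)}{32p}\qquad(\zeta=z,\ z^\sharp). \tag{4.1}$$

In particular, $\frac12\le\omega/\omega(c)\le2$ at the real points of $\mathbb D_Q$. At these points define

$$\psi_Q:=\frac{\sigma-\omega}{\omega(c)}.$$

Call $Q$ *relevant* if $\sigma(c)<\frac32\omega(c)$. If $Q$ is not relevant, then (4.1) gives

$$\sigma/\omega\ge47/33>5/4\quad\text{at the real points of }\mathbb D_Q. \tag{4.2}$$

The construction in the next lemma is the classical reduction to a spectral subspace (Kato, 1976). What we need from it are bounds independent of $n$ and $\|F\|$.

**LEMMA 4.1** For each relevant tile $Q$ there are an integer $1\le p_Q\le p$ and a $2p_Q\times2p_Q$ matrix function $G_Q$, analytic near $\mathbb D_Q$, with $\|G_Q\|\le6$ on $\mathbb D_Q$. At real points, $G_Q$ is Hermitian with eigenvalues $\pm\sigma_i/\omega(c)$, where $\sigma_1,\dots,\sigma_{p_Q}$ are the smallest singular values of $F(z)$. Its value at a point of $Q$ can be computed from the samples at that point and at $c$.

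*Proof.* Let $\gamma:=1/(4p)$. At most $p-1$ singular values of $F(c)/\omega(c)$ lie in $(3/2,2)$. So some $\tau\in[3/2+\gamma,\,2-\gamma]$ has distance at least $\gamma$ from all its singular values. Let $p_Q$ be the number of them below $\tau$. The matrix

$$H(x,y):=\frac1{\omega(c)}\begin{bmatrix}0&F(z)\\F(z^\sharp)^*&0\end{bmatrix}$$

is analytic in $(x,y)$ and Hermitian at real points. If $H_c$ is its value at the centre, then $\|H-H_c\|\le\gamma/8$ by (4.1).

On the circle $|\zeta|=\tau$ we have $\|(\zeta I-H_c)^{-1}\|\le1/\max\{\gamma,|\Im\zeta|\}$. Thus the spectral projector $\Pi$ of $H$ for the interior of this circle is analytic. The resolvent identity gives

$$\|\Pi-\Pi_c\|\le\frac1{2\pi}\cdot\frac{2\gamma}8\oint\frac{|d\zeta|}{\max\{\gamma,|\Im\zeta|\}^2}\le\frac{\gamma}{8\pi}\cdot4\int_0^\infty\frac{dt}{\max\{\gamma,2t/\pi\}^2}=\frac12 .$$

Let the columns of $S$ be an orthonormal basis of the range of $\Pi_c$, and put $M:=S^*\Pi S$. Since $\|M-I\|\le1/2$, the binomial series defines an analytic $M^{-1/2}$ of norm at most $\sqrt2$. Set

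$$G_Q:=M^{-1/2}S^*H\Pi SM^{-1/2}.$$

From $\|S^*H\|\le\tau+\gamma/8\le2$ and $\|\Pi\|\le3/2$ we get $\|G_Q\|\le6$.

At a real point, $\Pi$ is the orthogonal projector for the eigenvalues $\pm\sigma_i/\omega(c)$, $i\le p_Q$. The matrix $W:=\Pi SM^{-1/2}$ is an isometry onto its range, and $G_Q=W^*HW$. This identifies the eigenvalues.

Both $\Pi$ and $H\Pi$ are determined by the $p_Q$ smallest singular triplets. These belong to the sample, because

$$\sigma_{p_Q}\le(2-2\gamma+\gamma/8)\,\omega(c)<2(1-\gamma/8)\,\omega(c)\le2\omega(z).\qquad\square$$

### 4.2 *Selection of nodes*

We use the greedy points of Leja (1957). Let $Y$ be a nonempty compact subset of a unit interval, and let $0<\eta<1$. Start with no nodes and $\pi\equiv1$. As long as $\max_Y\pi>\eta/30$, add a maximizer $y'\in Y$ to the nodes and multiply $\pi(y)$ by $|y-y'|/4$. Denote the resulting set of distinct nodes by $\mathcal N(Y,\eta)$.

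**LEMMA 4.2** Suppose that the intervals $J_i$ cover $Y$ and that the positive integers $N_i$ satisfy $(|J_i|/4)^{N_i}\le\eta/30$. Then $\#\mathcal N(Y,\eta)\le\sum_iN_i$. In particular, $\#\mathcal N(Y,\eta)\le\lceil\log_4(30/\eta)\rceil$.

*Proof.* Every factor of $\pi$ is at most one on $Y$. Once $J_i$ holds $N_i$ nodes, we have $\pi\le\eta/30$ on $Y\cap J_i$, and no further node is placed there. □

Let $Q$ be relevant and let $X\times Y\subseteq Q$ be nonempty and compact. Let $\widetilde G$ and $\widetilde g_j$ be the tensor product polynomial interpolants of $G_Q$ and $g_j(z(x,y))/\omega(c)$ on $\mathcal N(X,\eta)\times\mathcal N(Y,\eta)$. Define

$$\widetilde\psi_Q:=\sigma_{\min}(\widetilde G)-\sum_j|\widetilde g_j|. \tag{4.3}$$

**LEMMA 4.3** We have $|\widetilde\psi_Q-\psi_Q|\le\eta$ on $X\times Y$.

*Proof.* Give tuples $(G,t_0,\dots,t_m)$ the norm $\|G\|+\sum_j|t_j|$. The function $\sigma_{\min}(G)-\sum_j|t_j|$ is 1-Lipschitz in this norm. So it suffices to bound the interpolation error of

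$$\Phi:=\big(G_Q,\ g_0/\omega(c),\dots,g_m/\omega(c)\big).$$

This tuple is analytic, with norm at most $6+33/32<8$ on $\mathbb D_Q$.

Let $P_1,P_2$ be the monic polynomials whose zeros are the nodes in $x$ and in $y$. The interpolant of $x\mapsto1/(\xi-x)$ is $(1-P_1(x)/P_1(\xi))/(\xi-x)$. By Cauchy's formula on the two circles of radius 5, the error equals

$$\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint\frac{\Phi(\xi,\zeta)\,(U+V-UV)}{(\xi-x)(\zeta-y)}\,d\xi\,d\zeta,\qquad U=\frac{P_1(x)}{P_1(\xi)},\quad V=\frac{P_2(y)}{P_2(\zeta)}.$$

Each circle has distance $9/2$ from the corresponding side of the tile. The stopping rule therefore gives $|U|,|V|\le\eta/30$ on $X\times Y$. The error is at most $8(10/9)^2\eta/10<\eta$. □

### 4.3 *Overall algorithm*

The algorithm maintains bounds $\ell_k\le x_*\le u_k$ and a candidate set $X_Q\times Y_Q$ in each active tile.

---

**Algorithm 2** Interpolation on shrinking candidate sets

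**Require:** $F,\epsilon$, the weights, $R,r,p$ and $\delta$.

1. Sample all tile centres. Make the relevant tiles active, with $X_Q\times Y_Q=Q$. Set $\ell_0\leftarrow0$ and $u_0\leftarrow K$.
2. **for** $k=1,2,\dots$ **do**
3. &emsp;Set $\eta_k\leftarrow2^{-2^k}$. For each active $Q$, sample $\mathcal N(X_Q,\eta_k)\times\mathcal N(Y_Q,\eta_k)$ and form $\widetilde\psi_Q$ by (4.3).
4. &emsp;$\ell_k\leftarrow$ the largest of $\ell_{k-1}$ and all $x$ such that $(x,y)\in X_Q\times Y_Q$ and $\widetilde\psi_Q(x,y)\le-\eta_k$ for some $y$ and some active $Q$.
5. &emsp;$W_Q\leftarrow\{(x,y)\in X_Q\times Y_Q:\ x\ge\ell_k,\ \widetilde\psi_Q(x,y)\le\eta_k\}$. Deactivate $Q$ if $W_Q=\emptyset$.
6. &emsp;$u_k\leftarrow$ the largest $x$-coordinate in $\bigcup_QW_Q$.
7. &emsp;$X_Q\leftarrow X_Q\cap[\ell_k,u_k]$, and $Y_Q\leftarrow$ the projection of $W_Q$ onto the $y$-axis.
8. &emsp;**if** the interval $a+\frac{b-a}K[\ell_k,u_k]$ has length at most $\delta$ **then return** it.
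9. **end for**

---

**REMARK 4.4** The defining property of $p$ is used only at tile centres. If $p$ is unknown, run line 1 with $p'=1,2,4,\dots$ until no centre has more than $p'$ singular values below $2\omega$. This ends with $p'<2p$ after $O(K^2)$ samples, and all results hold with $p'$ in place of $p$.

**REMARK 4.5** The choice of nodes and lines 4–7 do not involve $n$. Introduce variables $t_j\ge0$ with $t_j^2=|\widetilde g_j|^2$, and note that $\sigma_{\min}(\widetilde G)>t$ means that $t<0$ or $\widetilde G^2-t^2I$ is positive definite. All conditions then become polynomial inequalities in $m+3$ variables. Thus the sets $Y_Q$ are finite unions of closed intervals, and these steps can be performed exactly by quantifier elimination (Basu *et al.*, 2006). Their cost is not included in (1.3).

## 5. Convergence

In this section the stopping test of Algorithm 2 is ignored. Put

$$s_0:=\frac{1-\theta}K,\qquad T:=\frac{12}{s_0}.$$

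The number $s_0$ is the slope of Lemma 2.1 in tile coordinates. On the line $x=x_*$ define

$$\chi(y):=\min\Big\{\frac14,\ \frac\sigma\omega\big(z(x_*,y)\big)-1\Big\},\qquad E(t):=\{y\in[0,K]:\chi(y)\le t\}.$$

The function $\chi$ is continuous and nonnegative. Its zeros are the ordinates of the globally rightmost points.

### 5.1 *Quality of the enclosures*

**THEOREM 5.1** After iteration $k\ge1$, the candidate sets contain all globally rightmost points, and

$$\ell_k\le x_*\le u_k,\qquad u_k-\ell_k\le T\eta_k.$$

If $T\eta_k\le1$, then also $Y_Q\subseteq E(T\eta_k)$ for each active tile $Q$.

*Proof.* We first prove by induction that $\ell_k\le x_*$ and that the following holds.

(∗) If $(x,y)\in Q$ belongs to the pseudospectrum and $x\ge\ell_k$, then $Q$ is active and $(x,y)\in X_Q\times Y_Q$ after iteration $k$.

For $k=0$ this follows from (4.2). In iteration $k$, the points used in line 4 have $\psi_Q\le0$ by Lemma 4.3, so $\ell_k\le x_*$. A point as in (∗) lies in the previous candidate set and has $\widetilde\psi_Q\le\eta_k$. It therefore lies in $W_Q$, and hence in the new candidate set. This proves (∗), and with it $u_k\ge x_*$.

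Next, let $(x,y)\in W_Q$ with $x\ge x_*$. At this point $\sigma\ge\omega\ge\omega(c)/2$. By Lemmas 4.3 and 2.1(i),

$$2\eta_k\ge\psi_Q=\frac{\sigma}{\omega(c)}(1-\rho)\ge\frac{s_0}2(x-x_*).$$

Thus $u_k\le x_*+4\eta_k/s_0$.

Let $t:=8\eta_k/s_0$. We claim that $\ell_k\ge x_*-t$, and may assume that $\ell_{k-1}\le x_*-t$. Then $t\le x_*$, so $s_0t\le1$. Lemma 2.1(ii) gives a point with $x\ge x_*-t$ and $\rho\ge1+s_0t$. By (∗) it lies in a candidate set at the start of iteration $k$. At this point

$$\psi_Q=\frac\omega{\omega(c)}\Big(\frac1\rho-1\Big)\le-\frac{s_0t}4=-2\eta_k.$$

It thus takes part in line 4, which proves the claim. Hence $u_k-\ell_k\le12\eta_k/s_0$.

Finally, suppose that $T\eta_k\le1$ and $(x,y)\in W_Q$. Put $z=z(x,y)$ and $z'=z(x_*,y)$. Then $|z-z'|\le rT\eta_k/320$. Also $(x_*,y)\in\mathbb D_Q$, so $\omega(c)\le2\omega(z')$. Inequality (1.2), centred at $z'$, gives

$$\chi(y)\le\frac{\sigma(z)-\omega(z)}{\omega(z')}+\frac{|z-z'|}r\le4\eta_k+\frac{T\eta_k}{320}\le T\eta_k.\qquad\square$$

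### 5.2 *Size of the nearly optimal set*

To bound the number of nodes independently of $k$, we show that $E(t)$ is covered by boundedly many intervals whose length is a fixed power of $t$. Estimates of this type for analytic functions go back to Cartan (see Levin, 1996). There are two obstacles here: $\chi$ is not analytic, and it could conceivably be tiny on a whole tile.

Let $I_i:=[i-1,i]$ and $I_i^+:=[i-2,i+1]\cap[0,K]$ for $1\le i\le K$. Put $\nu:=2^{m+2}p$.

**LEMMA 5.2** For each $i$ there is a function $d_i$, analytic near the disc of radius 5 about the midpoint of $I_i$ and bounded by 1 on that disc, such that

$$(\chi/16)^\nu\le|d_i|\le\chi\qquad\text{on }I_i^+. \tag{5.1}$$

*Proof.* Let $Q$ be a tile containing $\{x_*\}\times I_i$. If $Q$ is not relevant, then $\chi=1/4$ on $I_i^+$ by (4.2), and we take $d_i\equiv1/4$. Otherwise set

$$d_i(y):=\prod_{e\in\{\pm1\}^{m+1}}\det\frac{G_Q(x_*,y)-\big(\sum_je_jt_j\big)I}8,\qquad t_j^2=\frac{g_j(z)\,\overline{g_j(z^\sharp)}}{\omega(c)^2}.$$

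The product is even in each $t_j$. It is therefore a polynomial in the $t_j^2$ and the entries of $G_Q$, and so it is analytic in $y$. By (4.1) and the arithmetic–geometric mean inequality, $\sum_j|t_j|\le33/32$. Hence $|d_i|\le1$.

For $y\in I_i^+$ we may take $t_j=|g_j|/\omega(c)$. Then $|d_i|$ is a product of at most $\nu$ factors of the form

$$\frac{\big|\pm\sigma_l-\sum_je_j|g_j|\big|}{8\,\omega(c)}.$$

Since $\sigma\ge\omega$ on the line $x=x_*$, each factor lies in $[\psi_Q/8,1]$. One of them equals $\psi_Q/8$. Thus

$$(\psi_Q/8)^\nu\le|d_i|\le\psi_Q/8.$$

Now (5.1) follows from $\frac12(\sigma/\omega-1)\le\psi_Q\le2(\sigma/\omega-1)$ and $\psi_Q\le\frac12+\frac1{32}$. □

**LEMMA 5.3 (Covering)** There is an integer $B$ with $3\le B\le(10\nu)^K\big(6+\log_2\frac1{1-\theta}\big)$ such that, for all $t>0$ and all $i$, the set $E(t)\cap I_i$ is covered by at most $B$ intervals of length $16\,t^{1/B}$.

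*Proof.* Let $L\ge5$ be an integer and put $N:=2\nu L$. We begin with the following implication.

(†) Suppose that $E(t)\cap I_i$ contains $N+1$ points with mutual distances at least $\vartheta$, and that $t(4/\vartheta)^N/N!\le2^{-N}$. Then $\chi\le2^{-L}$ on $I_i^+$.

To prove it, interpolate $d_i$ at these points. Each $y\in I_i^+$ is within distance 2 of each node, and $|d_i|\le t$ at the nodes. By Lagrange's formula, the interpolant has modulus at most

$$t\sum_{j=0}^N\frac{2^N}{\vartheta^N\,j!\,(N-j)!}=\frac{t\,(4/\vartheta)^N}{N!}\le2^{-N}$$

at $y$. Hermite's integral formula on the circle of radius 5 bounds the remainder by $\frac{10}7(\frac49)^{N+1}\le2^{-N}$. Therefore (5.1) gives

$$\chi(y)\le16\cdot2^{(1-N)/\nu}\le2^{5-2L}\le2^{-L},$$

which proves (†).

Put $\mu_i:=\max_{I_i}\chi$. Suppose that $i<K$ and $\mu_i\le2^{-10\nu L}=32^{-N}$. Since $(4N)^N/N!\le16^N$, we can apply (†) to equispaced points, with $\vartheta=1/N$ and $t=32^{-N}$. This yields $\mu_{i+1}\le2^{-L}$. Equivalently,

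$$\mu_{i+1}>2^{-L}\quad\Longrightarrow\quad\mu_i>2^{-10\nu L}. \tag{5.2}$$

The point $z(x_*,K)$ lies on $\Gamma$. Hence

$$\mu_K\ge\frac{1-\theta}4>2^{-L_0},\qquad L_0:=5+\Big\lceil\log_2\frac1{1-\theta}\Big\rceil .$$

Now let $L$ be the least integer $\ge5$ with $\mu_i>2^{-L}$ for all $i$. By (5.2) it exists, and $L\le(10\nu)^{K-1}L_0$. The integer $B:=2\nu L$ satisfies the stated bounds.

Given $t$, put $\vartheta:=8t^{1/B}$, so that $t(4/\vartheta)^B=2^{-B}$. By (†) and the choice of $L$, a subset of $E(t)\cap I_i$ with mutual distances at least $\vartheta$ has at most $B$ points. The intervals of radius $\vartheta$ about a maximal such subset form the required cover. □

The proof gives $B=O(\nu\log(1/\min_i\mu_i))$. So $B/\nu$ is large only if $\sigma/\omega$ is extremely close to 1 along a whole segment $\{x_*\}\times I_i$.

### 5.3 *Number of samples*

*Proof of Theorem 1.2(i).* The bound on the length follows from Theorem 5.1 on multiplying by $(b-a)/K$. Thus at most $\lceil\log_2\mathcal L\rceil$ iterations are needed.

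By Lemma 4.2, every node set in iteration $k$ has at most $2^{k-1}+3$ points. Let $k_0$ be the least index with $\eta_{k_0}\le T^{-3}$. Then $2^{k_0}\le6\log_2T$. Line 1 and iterations $1,\dots,k_0$ together take $O(K^2\log^2T)$ samples.

Consider iteration $k+1$ with $k\ge k_0$. Its tolerance is $\eta_k^2$, and

$$u_k-\ell_k\le T\eta_k\le\eta_k^{2/3}<1.$$

At most $2K$ tiles are therefore active. Since $(\eta_k^{2/3}/4)^3\le\eta_k^2/30$, each of them needs at most three nodes in $x$.

We claim that each needs at most $6B^2$ nodes in $y$. If $2^k<12B$, this follows from $2^k+3\le6B^2$. Otherwise $4\le\eta_k^{-1/(6B)}$. By Theorem 5.1 and Lemma 5.3, the set $Y_Q$ is covered by at most $B$ intervals $J$ with

$$|J|/4=4\,\eta_k^{2/(3B)}\le\eta_k^{1/(2B)}.$$

Then $(|J|/4)^{6B}\le\eta_k^3\le\eta_k^2/30$, and Lemma 4.2 proves the claim.

Iteration $k+1$ thus takes at most $6K\min\{2^k+3,\,6B^2\}$ samples. Summation gives (1.3). □

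The algorithm also locates the rightmost points, and the large constants disappear from its later iterations.

**THEOREM 5.4** Under Assumption 1.1 there are finitely many globally rightmost points $z(x_*,y_j)$, $j=1,\dots,J$. For each of them there is a positive integer $q_j$ such that $\chi(y)\ge c_j|y-y_j|^{q_j}$ near $y_j$, with $c_j>0$. For any such integers the following hold.

**(i)** The Hausdorff distance between the union of the candidate sets and the set of globally rightmost points is $O(\eta_k^{1/q})$, where $q=\max_jq_j$ and the constant depends on the problem.

**(ii)** Every sufficiently late iteration takes at most $12\sum_j(2q_j+1)$ samples.

*Proof.* We saw that every $\mu_i$ is positive, so by (5.1) no $d_i$ vanishes identically. The inequality $\chi\ge|d_i|$ then shows that $\chi$ has finitely many zeros and that the $q_j$ exist.

By compactness, for small $t$ the set $E(t)$ lies in the union of the intervals $|y-y_j|\le Ct^{1/q_j}$. Together with Theorem 5.1, this proves (i).

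For large $k$, a candidate set in the closed tile $Q$ can therefore lie only near those points $(x_*,y_j)$ that belong to $Q$. For every fixed $C'$ and all large $k$,

$$\big(C'\eta_k^{1/q_j}\big)^{2q_j+1}\le\eta_k^2/30.$$

By Lemma 4.2, each such point accounts for at most $2q_j+1$ nodes in $y$ in iteration $k+1$. There are at most three nodes in $x$, and each point belongs to at most four tiles. This proves (ii). □

If there is a single rightmost point, it has $q_1=2$, and it lies in the interior of a tile, then the proof gives at most 15 samples in each late iteration.

## 6. Lower bounds

In this section a *class* is a family of problems that satisfy Assumption 1.1 with $\omega\equiv1$ and common $\Omega,R,r,\theta,m$. To put the examples in the form (1.1), give all their terms infinite weight, add the term $1\cdot0$ with weight 1, and take $\epsilon=1$.

A *black-box algorithm* is deterministic and knows the class. It learns about the particular $F$ only through queries at adaptively chosen points of $\Omega$. For every member of the class, it must return an interval of length at most $\delta$ that contains $\alpha$. Algorithms 1 and 2 are of this kind.

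### 6.1 *Queries that return the whole matrix*

The adversary below perturbs a function by multiples of a nodal polynomial. Brent *et al.* (1973) use this device to bound the order of root-finding methods.

**THEOREM 6.1** There is a class with $n=1$ on which, for $0<\delta<1$, every black-box algorithm needs at least $\log_7\big(\frac1{10}\log_2\frac1\delta\big)$ queries in the worst case, even if a query returns $F(z)$.

*Proof.* Let $\Omega=\{|z|<4\}$ and $F(z)=1+z-P(z)$, where $P$ is any real polynomial with $|P|\le1/8$ on $|z|\le5$. On $\Omega$ we have $|P'|\le1/8$ and $|P''|\le1/4$. So $P$ has a unique fixed point $\xi\in[-1/8,1/8]$, and $F(\xi)=1$. If $\zeta:=z-\xi$ has positive real part, then

$$|F|^2-1=2\Re(F-1)+|F-1|^2\ge\tfrac74\Re\zeta-\tfrac14|\zeta|^2+\tfrac{49}{64}|\zeta|^2>0.$$

Hence $\alpha=\xi$. Assumption 1.1 holds with $R=[-1,1]\times[-2,2]$, $r=1/2$ and $\theta=2/3$.

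Let $z_1,z_2,\dots$ be the queries. Put

$$t_k:=32^{-7^k},\qquad V_k(z):=\prod_{i\le k}\frac{(z-z_i)(z-\bar z_i)}{100}.$$

Then $|V_k|\le1$ on $|z|\le5$, and $|V_k'|\le1$ on $\Omega$. Starting from $P_0=0$, we construct real polynomials $P_k$, with fixed points $\xi_k$, that are consistent with the first $k$ answers and satisfy

$$\max_{|z|\le5}|P_k|\le\sum_{i<k}t_i,\qquad V_k(\xi_k)\ge t_k.$$

Given $P_k$, both polynomials $P_k\pm t_kV_k$ are consistent with these answers. They are admissible because $\sum_it_i<1/8$. By the mean value theorem, their fixed points $\xi^\pm$ satisfy

$$\tfrac89t_kV_k(\xi_k)\le\pm(\xi^\pm-\xi_k)\le\tfrac87t_kV_k(\xi_k).$$

It follows that $\xi^+-\xi^-\ge t_k^2$ and $V_k(\xi^\pm)\ge t_k/2$.

One of $\xi^\pm$ has distance at least $t_k^2/2$ from $z_{k+1}$. Take the corresponding polynomial as $P_{k+1}$, and answer the query with it. Then

$$V_{k+1}(\xi_{k+1})\ge t_k^5/800\ge t_k^7=t_{k+1},$$

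which completes the construction.

If the algorithm stops after $k$ queries, its interval must contain both $\xi^\pm$. Therefore $\delta\ge t_k^2=2^{-10\cdot7^k}$. □

### 6.2 *Queries that return a fixed number of triplets*

Here the obstacle is a singular value that stays hidden behind others outside a narrow strip. A related slowdown is known for cutting-plane methods for the numerical radius (Mitchell, 2023).

**THEOREM 6.2**

**(i)** There is a class of standard problems $F(z)=A-zI$, of unbounded order, with the following property. For every fixed $q$ and every $0<\delta<1/16$, a black-box algorithm whose queries return the $q$ smallest singular triplets needs at least $\frac14\delta^{-1/2}-1$ queries in the worst case.

**(ii)** For every $\beta<1/2$ there is a class with $n=3$ on which a black-box algorithm whose queries return the smallest singular triplet needs at least $(6\delta)^{-\beta}$ queries in the worst case, for all small $\delta$.

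*Proof.* **(i)** Take the class of all standard problems that satisfy Assumption 1.1 with $\Omega=\mathbb C$, $R=[-1,2]\times[-3,3]$, $r=1$ and $\theta=3/4$. Put

$$N:=\lceil\tfrac14\delta^{-1/2}\rceil-1,\qquad d:=\frac1{16N^2}>\delta,\qquad\lambda_j:=-1+\frac{\mathrm ij}N,\qquad C:=\begin{bmatrix}-3&8\\0&-3\end{bmatrix}.$$

Let $A$ be the direct sum of $q$ copies of $C\oplus\operatorname{diag}(\lambda_{-N},\dots,\lambda_N)$. For $|j|<N$, obtain $A^{(j)}$ by replacing one copy of $\lambda_j$ with $\lambda_j+d$. The formula

$$\sigma_{\min}(C-zI)=\sqrt{|z+3|^2+16}-4$$

shows that all these matrices belong to the class. The abscissa is $0$ for $A$ and $d$ for $A^{(j)}$.

Let $\mu\in\{\lambda_j,\lambda_j+d\}$ and suppose that $|\Im z-j/N|\ge1/N$. If $|z+3|\ge8$, then

$$\sigma_{\min}(C-zI)<|z+3|-3<|z-\mu|.$$

If $|z+3|<8$, then $\Re z+1<6$. The neighbour $\lambda\in\{\lambda_{j-1},\lambda_{j+1}\}$ on the side of $z$ satisfies

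$$|z-\mu|^2-|z-\lambda|^2\ge N^{-2}-12d>0.$$

In both cases, at least $q$ singular values from the unchanged blocks are smaller than $|z-\mu|$. So a query at $z$ does not distinguish $A$ from $A^{(j)}$.

A query lies in at most two of the $2N-1$ strips $|\Im z-j/N|<1/N$. If the run on $A$ makes fewer than $N$ queries, it misses one of these strips. Its output must then contain both $0$ and $d$, which is impossible.

**(ii)** Choose a positive multiple $l$ of 4 with $\frac12-\frac1l\ge\beta$. Write $z=x+\mathrm iy$, and let

$$\Omega=\{|x|,|y|<1\},\qquad R=[0,\tfrac12]\times[-\tfrac12,\tfrac12],\qquad P(z)=c_lz^l,\qquad c_l=\frac1{l\,2^l}.$$

Then $|P'|\le1/2$ on $\Omega$, so $|\Re P-c_ly^l|\le|x|/2$. The class consists of the functions

$$\widehat F=e^{P}\operatorname{diag}\big(e^z,e^{3z},e^{2z+1}\big),\qquad F_{d,t}=e^{P}\operatorname{diag}\big(e^z,e^{3z},e^{2z-d-(z-\mathrm it)^2}\big),$$

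where $0<d\le c_l2^{-l-1}$ and $t$ is real with $|t|\le d^{1/l}$.

For $x\ge0$, the function $F_{d,t}$ satisfies $\log\sigma\ge c_ly^l+x/2-d$. For $\widehat F$ the same holds with $d=0$, and $\sigma(0)=1$, so the abscissa of $\widehat F$ is $0$. At $z=d/5+\mathrm it$, the logarithm of the modulus of the third entry of $F_{d,t}$ is at most

$$\frac d2+\frac d{10}+\frac{2d}5-d=0.$$

So the abscissa of $F_{d,t}$ is at least $d/5$. These estimates give the first part of Assumption 1.1 with $\theta=\exp(-c_l2^{-l-1})$. A common $r$ exists because the derivatives are uniformly bounded.

After removal of the factor $e^P$, the logarithms of the moduli of the entries of $F_{d,t}$ are

$$x,\qquad3x,\qquad2x-x^2+(y-t)^2-d.$$

Since $\min\{x,3x\}=2x-|x|\le2x-x^2$, the third entry does not supply the smallest singular value when $|y-t|>\sqrt d$. The third entry of $\widehat F$ never supplies it.

Take $d=6\delta$. Each query in the run on $\widehat F$ excludes only values of $t$ in an interval of length $2\sqrt d$. All $t\in[-d^{1/l},d^{1/l}]$ must be excluded, because $d/5>\delta$. This needs at least $d^{1/l-1/2}\ge(6\delta)^{-\beta}$ queries. □

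On the class in part (ii) we may take $p=3$, so Algorithm 2 needs only $O(\log\log(1/\delta))$ samples there. On this one class, access to the neighbouring singular triplets changes the worst-case count from a power of $1/\delta$ to a doubly logarithmic one.

## 7. Conclusion

Under Assumption 1.1, the pseudospectral abscissa of a nonlinear eigenvalue problem can be enclosed with certainty from singular value computations. Multiple singular values, zeros of individual $f_j$, and several or degenerate rightmost points are all allowed. For deterministic black-box algorithms, the worst-case dependence on the accuracy is $\delta^{-1/2}$ with the smallest singular value alone. It is $\log\log(1/\delta)$ with all triplets below $2\omega$, provided that their number is bounded.

These are results on convergence and on the number of singular value computations. We have not implemented the algorithms or analysed rounding errors, and the uniform tiling would be wasteful in practice. Adaptive tiles, and a combination with the subspace restrictions of Meerbergen *et al.* (2017), are natural next steps.
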